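# Wasserstein Regression without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein regression, introduced by Chen, Lin and Müller, predicts a distribution by applying the exponential map to a linear function of a distributional predictor. Its theory assumes that the resulting transport map is non-decreasing. We determine how far this assumption can be relaxed, allowing the map to decrease by at most $\delta$ and the base point to be unknown. We consider distributions on $[0,1]$, responses with densities bounded above and below, regularly spaced predictor eigenvalues of order $j^{-\theta}$, and operator coefficients of size $O(j^{-\rho})$, with $\theta\ge2$, $\rho>\theta+1$ and sufficiently large class constants. Up to logarithmic factors, the minimax squared Wasserstein prediction error is
$$n^{-1+1/\gamma}+\delta^{2-1/(\gamma-1)}\,n^{-1/2},\qquad \gamma=\theta+2\rho .$$
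Removing monotonicity altogether therefore slows the rate to $n^{-1/2}$, however large $\theta$ and $\rho$ are. Violations below an explicit threshold, which is larger than $n^{-1/4}$, leave the rate unchanged. The original principal component predictor lacks this tolerance, as its error can be of order $\delta^2$.

## 1 Introduction

Linear methods reach distribution-valued data through the tangent spaces of the Wasserstein space. Chen, Lin and Müller (2023), henceforth CLM, map predictor and response distributions to tangent spaces, fit a functional linear model there, and return to distributions by the exponential map. For a range of parameters they recover the rate that Hall and Horowitz (2007) showed to be optimal for slope estimation in functional linear regression. For functional responses, see also Crambes and Mas (2013) and Imaizumi and Kato (2018).

One assumption of CLM has no counterpart in functional data analysis. Their condition (A1) requires the linear predictor, added to the identity, to be almost surely non-decreasing. The same constraint arises in geodesic principal component analysis (Bigot et al., 2017). Later work enforces it by projection (Pegoraro and Beraha, 2022) or builds models from valid transport maps (Ghodrati and Panaretos, 2022; Kim and Zhu, 2026). Zhang et al. (2022) point out that the exponential map returns a distribution even when the constraint fails. It then acts as a monotone rearrangement, which is also used to repair crossing quantile curves (Chernozhukov et al., 2010). This raises the question of whether the true regression needs to satisfy (A1) at all.

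Without (A1), the conditional Fréchet mean is the law of a linear function of the predictor with random coefficients. Recovering the coefficient law is a tomographic problem (Beran and Hall, 1992; Hoderlein et al., 2010). Wasserstein least squares fits of such models were considered by Karimi et al. (2021). For vector predictors, Martínez León and Niles-Weed (2026) obtain an $n^{-1/2}$ upper bound under a deformation model; we cite that preprint from memory and do not use it. We are not aware of a minimax theory that connects the monotone and unrestricted models.

We provide such a theory for distributions on $[0,1]$, under eigenvalue, coefficient and density conditions close to those of CLM. The bounds match up to logarithms for every size of the violation. The lower bound uses the fact that rearrangement turns a linear predictor into high-order interactions among its scores. The upper bound uses the fact that a rearrangement at scale $\delta$ correlates with Lipschitz noise only at order $\delta^2$.

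Section 2 defines the model, and Section 3 gives the predictor and the minimax bounds. Section 4 constructs examples, including one on which the predictor of CLM is suboptimal. Proofs are in the Supplement.

## 2 Methodology

### 2.1 Tangent Spaces and Rearrangement

Let $\mathcal W$ be the space of distributions on $[0,1]$ with the quadratic Wasserstein distance $d_W$. Quantile functions embed $\mathcal W$ isometrically in $H=L^2[0,1]$, whose norm is $\|\cdot\|$. For an atomless $\nu_*$ with distribution function $F_*$,
$$\mathrm{Log}_{\nu_*}\nu=F_\nu^{-1}\circ F_*-\mathrm{id},\qquad \mathrm{Exp}_{\nu_*}v=(\mathrm{id}+v)\#\nu_* .$$
Composition with $F_*^{-1}$ identifies $L^2_{\nu_*}$ with $H$.

For $g\in H$, let $g^\uparrow$ be the quantile function of $g(U)$, where $U$ is uniform on $[0,1]$. Then $\mathrm{Exp}_{\nu_*}v$ has quantile function $(F_*^{-1}+v\circ F_*^{-1})^\uparrow$. The map $g\mapsto g^\uparrow$ preserves order, commutes with adding constants, and is a contraction on $H$.

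### 2.2 Distribution-to-Distribution Regression

For a random pair $(\nu_1,\nu_2)$ in $\mathcal W\times\mathcal W$ with Fréchet means $\nu_{1\oplus}$ and $\nu_{2\oplus}$, we model the conditional Fréchet mean by
$$\mathbb E_\oplus(\nu_2\mid\nu_1)=\mathrm{Exp}_{\nu_*}\big(\Gamma\,\mathrm{Log}_{\nu_{1\oplus}}\nu_1\big).\tag{1}$$
Here $\Gamma$ is Hilbert–Schmidt, and $\nu_*$ is an unknown atomless base point, as in geodesic regression (Fletcher, 2013). Put $X=F_{\nu_1}^{-1}-\mathbb EF_{\nu_1}^{-1}$ and $Y=F_{\nu_2}^{-1}$. Then (1) reads
$$f(X):=\mathbb E(Y\mid X)=(a+GX)^\uparrow,\tag{2}$$
where $a=F_*^{-1}$ is strictly increasing and $G$ represents $\Gamma$ on $H$. For $\delta\in[0,1]$ we relax (A1) as follows.

**(A1$_\delta$)** Almost surely, a version of $g=a+GX$ satisfies $g(u)\le g(u')+\delta$ for all $u<u'$.

For $\delta=0$ this is (A1). In that case $a=\mathbb EY$, so $\nu_*=\nu_{2\oplus}$ and (1) is the model of CLM. For $\delta=1$ the condition is void. If $u$ labels the members of a population by baseline rank, (A1) says that nobody overtakes anybody, while (A1$_\delta$) permits overtaking by a margin of $\delta$.

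Any relaxation of (A1) requires a free base point. Indeed, $\int_0^t(g-g^\uparrow)$ is non-negative and has expectation $\int_0^t(a-\mathbb EY)$, so $\nu_*=\nu_{2\oplus}$ would force $g=g^\uparrow$.

Under (A1$_\delta$), the running supremum $\bar g$ satisfies $\bar g-\delta\le g\le\bar g$. The same bounds then hold for $g^\uparrow$, whence
$$\|g-g^\uparrow\|_\infty\le\delta.\tag{3}$$

### 2.3 Covariance Structure and Model Class

Let $(\lambda_j,\phi_j)$ be the eigenpairs of the covariance operator $\mathcal C$ of $X$. We take $G$ to vanish on the orthogonal complement of the $\phi_j$. Let $\mathcal Q_R$ be the set of functions from $[0,1]$ to $[0,1]$ whose difference quotients all lie in $[1/R,R]$. Throughout, we fix
$$\theta\ge2,\qquad\rho>\theta+1,\qquad R\ge2,\qquad C_0\ge10^4,\qquad\gamma=\theta+2\rho,$$
and assume the following.

**(C1)** $\nu_1$ is almost surely atomless. For all $j$, $\lambda_j\le C_0j^{-\theta}$, $\ \lambda_j-\lambda_{j+1}\ge C_0^{-1}j^{-\theta-1}$ and $\mathbb E\langle X,\phi_j\rangle^4\le C_0\lambda_j^2$.

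**(C2)** $\|G\phi_j\|\le C_0j^{-\rho}$ for all $j$.

**(C3)** $Y\in\mathcal Q_R$ almost surely. That is, $\nu_2$ is supported on an interval, on which its density lies between $1/R$ and $R$.

Let $\mathscr F(\delta)$ be the set of laws satisfying (2), (A1$_\delta$) and (C1)–(C3).

Condition (C1) consists of the predictor parts of (A4)–(A6) in CLM, together with an upper bound on the eigenvalues. Condition (C2) follows from their (A8), up to the constant, and (C3) is part of the density condition in their Section 3.1. We do not impose their conditions on the eigenvalues and eigenfunctions of the response.

The restriction $\theta\ge2$ is forced by the compact domain. A quantile function is within squared distance $1/j$ of a step function on $j$ equal cells, so $\sum_{l>j}\lambda_l\le1/j$.

## 3 Estimation

We observe $n$ independent copies of $(\nu_1,\nu_2)$. A predictor is a rule that assigns a quantile function to a new, independent $\nu_1$. Writing this quantile function as $\hat f(X)$, we measure the error by the average squared Wasserstein distance to the conditional Fréchet mean,
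$$\mathcal R(\hat f)=\mathbb E\big\{\|\hat f(X)-f(X)\|^2\mid\text{data}\big\}.$$
The letters $c$ and $C$ denote positive constants that depend only on $(\theta,\rho,R,C_0)$.

### 3.1 Construction of the Predictor

First let $\delta\in(0,1]$ be given. Append the new predictor distribution to the sample as observation $N=n+1$. Let $\hat X_1,\dots,\hat X_N$ be the predictor quantile functions centered at their average, and let $\Pi_j$ project onto the leading $j$ eigenfunctions of their empirical covariance operator.

Draw independent Bernoulli$(1/2)$ variables $B_i$. Set $Z_i=2B_iY_i$ for $i\le n$, and $Z_N=0$. This random erasure makes the missing response look like any other erased response.

Call a pair $(b,A)$, with $b\in H$ and $A$ Hilbert–Schmidt, *feasible* if the functions $g_i=b+A\hat X_i$ satisfy
$$g_i^\uparrow\in\mathcal Q_R\quad\text{and}\quad\|g_i-g_i^\uparrow\|_\infty\le\delta,\qquad i=1,\dots,N.$$
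Put $J=\lceil n^{1/\gamma}\rceil$, $K=\lceil\delta^{-2/(\gamma-1)}\rceil$, $L=\log(eN)$ and $\kappa=L\sqrt{K/N}$. Choose a feasible pair that minimizes, to within $1/N$,
$$\frac1N\sum_{i=1}^N\|Z_i-g_i^\uparrow\|^2+\mathrm{pen}(A),\qquad \mathrm{pen}(A)=J^{-\theta}\|A(I-\Pi_J)\|_{HS}^2+\kappa K^{-\theta}\|A(I-\Pi_K)\|_{HS}^2.\tag{4}$$
The choice is made by a measurable selection after a uniformly random relabelling, so that the fit treats the $N$ observations symmetrically. The prediction $\hat f_\delta$ is $g_N^\uparrow$, averaged over the auxiliary randomness.

When $\delta$ is unknown, compute these predictors on half of the sample for $\delta=2^{-k}$, $0\le k\le\log_2n$. Let $\hat f$ be the one with the smallest squared error on the other half.

### 3.2 Asymptotic Theory

Define
$$r_n=n^{-1+1/\gamma},\qquad s_n(\delta)=\delta^{2-1/(\gamma-1)}n^{-1/2}.$$

**Theorem 1.** *For all $n\ge4$ and $\delta\in[0,1]$, the predictor $\hat f$, which does not use $\delta$, satisfies*
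$$\sup_{\mathscr F(\delta)}\mathbb E\,\mathcal R(\hat f)\le C\{r_n+s_n(\delta)\log n\}.$$

**Theorem 2.** *For all $n\ge C$, all $\delta\in[0,1]$ and every predictor $\tilde f$,*
$$\sup_{\mathscr F(\delta)}\mathbb P\Big(\mathcal R(\tilde f)\ge c\big\{r_n+s_n(\delta)(\log n)^{-2\gamma-22}\big\}\Big)\ge\frac13 .$$

Theorem 2 applies to randomized predictors, and hence also when the distributions are observed only through samples. The two theorems immediately give the following.

**Corollary 1.** *For $\delta=n^{-\alpha}$ with $\alpha\ge0$, the minimax risk over $\mathscr F(\delta)$ is $n^{-e(\alpha)+o(1)}$, where*
$$e(\alpha)=\min\Big\{1-\frac1\gamma,\ \frac12+\alpha\,\frac{2\gamma-3}{\gamma-1}\Big\}.$$
*It is of exact order $r_n$ if $\alpha>\alpha_*$, and polynomially larger if $\alpha<\alpha_*$, where*
$$\alpha_*=\frac{(\gamma-1)(\gamma-2)}{2\gamma(2\gamma-3)}<\frac14 .$$

At $\delta=0$ we recover $r_n$, the usual rate for average prediction error in functional linear regression. At $\delta=1$ the exponent is $1/2$ for all $\theta$ and $\rho$. By comparison, the fastest rate in Theorem 1 and Corollary 1 of CLM is $n^{-(2\rho-1)/\gamma}=o(n^{-5/8})$. No predictor attains that rate on $\mathscr F(\delta)$ for any fixed $\delta>0$.

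The second term is of order $\delta^2\sqrt{K/n}$, where $K$ is the number of principal components needed to describe $GX$ to accuracy $\delta$. We do not determine the exact power of the logarithm. Criterion (4) is not convex, and we make no claim about its computational cost.

## 4 Explicit Constructions

We first need predictors that contain independent signs and are valid distributions for every $\theta\ge2$. Let $d\ge1$ and $\varepsilon\in(0,1/2]$. Take independent variables $U\sim\mathrm{Unif}[0,1]$ and $\zeta_1,\dots,\zeta_d\in\{\pm1\}$, with $\mathbb E\zeta_1=\varepsilon$ and $\mathbb E\zeta_j=0$ for $j\ge2$. Put
$$x_1=\zeta_1-\varepsilon,\qquad x_j=\cos(\pi jU)+j^{-2}\zeta_j\mathbf 1_{\{j\le d\}}\quad(j\ge2),$$
$$X=\frac1{50}\sum_{j\ge1}j^{-\theta/2}x_j\phi_j,\qquad\phi_j(t)=\sqrt2\sin(\pi jt).\tag{5}$$

**Lemma 1.** *The function $\mathrm{id}+X$ is the quantile function of a random element of $\mathcal W$ that satisfies (C1).*

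Next we confine the rearrangement to short intervals. For an integer $\ell\ge1$, define the affine map $T_\ell$ by
$$(T_\ell g)\Big(\frac{i+u}\ell\Big)=\frac{i+g(u)}\ell,\qquad i=0,\dots,\ell-1,\quad u\in[0,1).$$
It satisfies $\|T_\ell g-T_\ell\tilde g\|=\|g-\tilde g\|/\ell$.

**Lemma 2.** *Let $X$ be as in (5). Let $a^0:[0,1]\to[0,1]$ be strictly increasing, and let the finite sum $g^0=a^0+\sum_j\beta_jx_j$, with $\beta_j\in H$, take values in $[0,1]$. Let $Y^0\in\mathcal Q_2$ fix $0$ and $1$ and satisfy $\mathbb E(Y^0\mid X)=(g^0)^\uparrow$. If $\ell\ge1/\delta$ and $\ell\ge\max_jj^{\gamma/2}\|\beta_j\|$, then $X$ and $Y=T_\ell Y^0$ define a law in $\mathscr F(\delta)$.*

**Example.** Take $d=1$, $\varepsilon=1/n$, $s(u)=\sin(2\pi u)/(4\pi)$ and
$$g^0(u)=\tfrac12+(\varepsilon+x_1)(u-\tfrac12)+x_2s(u).$$
This function is increasing when $\zeta_1=1$ and decreasing when $\zeta_1=-1$. Substituting $1-u$ for $u$ in the second case gives
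$$(g^0)^\uparrow=\mathrm{id}+\zeta_1x_2s.\tag{6}$$
Thus rearrangement has turned a linear predictor into a pure interaction. Lemma 2 applies with $Y^0=(g^0)^\uparrow$ and $\ell=\lceil2^{\gamma/2}/\delta\rceil$.

**Proposition 1.** *Let $\tilde f$ be the predictor of CLM based on fully observed distributions, with or without their boundary projection. Suppose that it uses $J_n$ predictor components, with $J_n^\theta=o(n^{1/2})$, and any number of response components. For any sequence $\delta_n\in(0,1]$, under the laws in $\mathscr F(\delta_n)$ given by the Example, $\mathbb P\{\mathcal R(\tilde f)\ge c\delta_n^2\}\to1$.*

The condition on $J_n$ follows from (A9) of CLM. For $\theta=2$ and $\rho=4$, their predictor can attain $r_n=n^{-0.9}$ only if $\delta=O(n^{-0.45})$. The minimax threshold is $n^{-18/85}\approx n^{-0.21}$.

# Supplement: Proofs and Ancillary Results

We use two standard inequalities.

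- **Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If two separable Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is no larger than that of the second.
- **Fano** (see Tsybakov, 2009). If a parameter is uniform on a finite set $\Omega$ and all pairwise Kullback–Leibler divergences are at most $D$, then every estimator errs with probability at least $1-(D+\log2)/\log|\Omega|$.

## S.1 Ancillary Results for the Upper Bound

Write $t_j=N^{-1}\sum_i\|(I-\Pi_j)\hat X_i\|^2$.

**Lemma S1.** *For $j\ge1$, $\ \mathbb Et_j\le Cj^{1-\theta}$ and $\mathbb E\|G(I-\Pi_j)\|_{HS}^2\le C(j^{1-2\rho}+N^{-1})$.*

*Proof.* Replacing $\Pi_j$ by the projection onto $\phi_1,\dots,\phi_j$ can only increase $t_j$. Hence $\mathbb Et_j\le\sum_{l>j}\lambda_l\le Cj^{1-\theta}$.

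Let $\hat{\mathcal C}$ be the empirical covariance operator and $\Delta=\|\hat{\mathcal C}-\mathcal C\|_{HS}$. Since $\|X\|\le1$, we have $\mathbb E\Delta^2\le C/N$. For $l\le j/2$, (C1) gives $D_l:=\lambda_l-\lambda_{j+1}\ge\lambda_l-\lambda_{2l}\ge cl^{-\theta}$.

If $\Delta\le D_l/2$, the eigenvalues of $\hat{\mathcal C}$ on the range of $I-\Pi_j$ are at most $\lambda_l-D_l/2$. The identity
$$(\lambda_l-\hat{\mathcal C})(I-\Pi_j)\phi_l=(I-\Pi_j)(\mathcal C-\hat{\mathcal C})\phi_l$$
then yields $\|(I-\Pi_j)\phi_l\|\le2\Delta/D_l$. This bound is trivial if $\Delta>D_l/2$. By (C2),
$$\|G(I-\Pi_j)\|_{HS}\le C\Big(\sum_{l>j/2}l^{-2\rho}\Big)^{1/2}+C\Delta\sum_{l\le j/2}l^{\theta-\rho}.$$
The last sum is bounded because $\rho>\theta+1$. ∎

The next lemma localizes the variational formula for integrated quantiles (Rockafellar and Uryasev, 2000). Fix $t\in(0,1)$ and set
$$h=2R\delta,\qquad M=2\delta+2Rh,\qquad I_t=[t-h,t+h]\cap[0,1],\qquad\sigma(u)=\mathrm{sign}(t-u).$$
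For $v:I_t\to[-M,M]$, define
$$w[v]=\frac12\min_{|z|\le M}\int_{I_t}\big\{|v(u)-z|+\sigma(u)(v(u)-z)\big\}\,du .$$

**Lemma S2.** *Suppose that $q=g^\uparrow\in\mathcal Q_R$ and $\|g-q\|_\infty\le\delta$. Let $v$ be $g$ minus its average over $I_t$. Then $|v|\le M$ almost everywhere on $I_t$, and $\int_0^t(g-q)=w[v]$.*

*Proof.* The bound on $v$ follows because $q$ is $R$-Lipschitz. Since $g$ and $q$ have the same distribution,
$$\Psi(z):=\int_0^1\{|g-z|+\sigma(g-z)\}=\int_0^1\{|q-z|+\sigma(q-z)\}+2\int_0^t(g-q).$$
The first integral on the right is non-negative and vanishes at $z=q(t)$. So $\Psi$ has minimum $2\int_0^t(g-q)$, attained at $q(t)$.

For almost every $u<t-h$ we have $g(u)\le q(t)-h/R+\delta=q(t)-\delta$. Likewise $g(u)\ge q(t)+\delta$ for $u>t+h$. When $|z-q(t)|\le\delta$, the integrand defining $\Psi$ therefore vanishes outside $I_t$.

The integral over $I_t$ is convex in $z$ and agrees with $\Psi$ near $q(t)$, so it has the same minimum. Finally, subtract the average of $g$ over $I_t$ from both $g$ and $z$. This average is within $M$ of $q(t)$. ∎

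Although $w$ is nonlinear, it increases Gaussian complexity by at most a logarithmic factor.

**Lemma S3.** *Let $\mathcal V\subset[-M,M]^N$ be non-empty, let $p:\mathcal V\to[0,\infty)$ be continuous, and let $\xi$ be standard Gaussian in $\mathbb R^N$. With the first supremum taken over measurable $v=(v_1,\dots,v_N):I_t\to\mathcal V$,*
$$\mathbb E\sup_v\Big\{\sum_i\xi_iw[v_i]-\int_{I_t}p(v(u))\,du\Big\}\le|I_t|\Big(\mathbb E\sup_{y\in\mathcal V}\{2L\,\xi^\top y-p(y)\}+M\Big).$$

*Proof.* For $y,z\in[-M,M]$,
$$|y-z|=M-\frac{8M}{\pi^2}\sum_{k\text{ odd}}k^{-2}\cos\frac{\pi k(y-z)}{2M}.$$
The terms with $k>N$ contribute at most $M/N$. With $k$ ranging over the odd integers up to $N$, put
$$\Phi(y)=\big(Mk^{-3/2}e^{\mathrm i\pi ky/(2M)}\big)_k,\qquad\chi(z)=\frac8{\pi^2}\big(k^{-1/2}e^{\mathrm i\pi kz/(2M)}\big)_k,$$
and regard these as real Euclidean vectors. Then $|y-z|$ is within $M/N$ of $M-\langle\chi(z),\Phi(y)\rangle$. Moreover, $\|\chi(z)\|\le\sqrt L$ and $\Phi$ is $(\pi/2)\sqrt L$-Lipschitz.

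The map $\Phi_u(y)=(\sigma(u)y,\sqrt L\,\Phi(y))$ is therefore $2L$-Lipschitz. A minimum of 1-Lipschitz affine functions is 1-Lipschitz, so there is a 1-Lipschitz function $\Xi$ with
$$\Big|w[v_i]-\Xi\Big(\int_{I_t}\Phi_u(v_i(u))\,du\Big)\Big|\le|I_t|M/N .$$
These errors contribute at most $|I_t|M$ to the expectation.

By Sudakov–Fernique, we may replace $\xi_i\Xi(\cdot)$ by $\langle\xi^{(i)},\cdot\rangle$, where the $\xi^{(i)}$ are independent standard Gaussian vectors. Moving the supremum inside the integral gives the bound
$$\int_{I_t}\mathbb E\sup_{y\in\mathcal V}\Big\{\sum_i\langle\xi^{(i)},\Phi_u(y_i)\rangle-p(y)\Big\}\,du .$$
A second application of Sudakov–Fernique replaces the sum by $2L\,\xi^\top y$. ∎

## S.2 Proof of Theorem 1

*Step 1: reduction to the sample points.* Fix $\delta>0$. Consider the experiment in which $Z_i=2B_iY_i$ for all $i\le N$, including $i=N$. Let $\hat q_i$ be the fitted values $g_i^\uparrow$ from (4), and let $q_i^*=f(X_i)$. On $H^N$ use the inner product $(x,y)=N^{-1}\sum_i\langle x_i,y_i\rangle$, with norm $|\cdot|$.

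By exchangeability, $\mathbb E\|\hat q_N-q_N^*\|^2=\mathbb E|\hat q-q^*|^2$. The actual experiment is obtained by conditioning on $B_N=0$, an event of probability $1/2$. Together with Jensen's inequality, this gives
$$\mathbb E\,\mathcal R(\hat f_\delta)\le2\,\mathbb E|\hat q-q^*|^2.\tag{S.1}$$

*Step 2: decomposition.* In Steps 2 and 3, expectations are conditional on $X_1,\dots,X_N$. The errors $e_i=Z_i-q_i^*$ are independent, centered and $2R$-Lipschitz, and $\mathbb E\|e_i\|^2\le2$. The true regression is feasible, by (3) and the convexity of $\mathcal Q_R$. Thus the fitted operator $\hat A$ satisfies
$$|\hat q-q^*|^2\le2(e,\hat q-q^*)-\mathrm{pen}(\hat A)+\mathrm{pen}(G)+N^{-1}.$$

Let $P_j$ be the orthogonal projection of $\mathbb R^N$ onto the span of the constant vector and the first $j$ empirical score vectors. It acts pointwise on $H^N$. All the score vectors are orthogonal to one another and to the constant vector. Hence, for $g_i=b+A\hat X_i$,
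$$\big((I-P_j)g\big)_i=A(I-\Pi_j)\hat X_i.\tag{S.2}$$

We have $2(P_Je,\hat q-q^*)\le2|P_Je|^2+\frac12|\hat q-q^*|^2$ and $\mathbb E|P_Je|^2\le2(J+1)/N$. Also, $(e,(I-P_J)q^*)$ is centered. It follows that
$$\tfrac12\mathbb E|\hat q-q^*|^2\le CJ/N+\mathrm{pen}(G)+\mathbb ES_1+\mathbb ES_2,\tag{S.3}$$
where, with suprema over feasible pairs,
$$S_1=\sup\big\{2(e,(I-P_J)g)-J^{-\theta}\|A(I-\Pi_J)\|_{HS}^2\big\},$$
$$S_2=\sup\big\{2(e,(I-P_J)(g^\uparrow-g))-\kappa K^{-\theta}\|A(I-\Pi_K)\|_{HS}^2\big\}.$$
Using (S.2) and completing the square,
$$\mathbb ES_1\le J^\theta\,\mathbb E\Big\|\frac1N\sum_ie_i\otimes(I-\Pi_J)\hat X_i\Big\|_{HS}^2\le\frac{2J^\theta t_J}N.\tag{S.4}$$

*Step 3: the rearrangement term.* Put $W_i(t)=\int_0^t(g_i-g_i^\uparrow)$, which vanishes at $0$ and $1$. Integration by parts gives
$$(e,(I-P_J)(g^\uparrow-g))=\frac1N\int_0^1\{(I-P_J)e'(t)\}^\top W(t)\,dt.$$
Represent $A(I-\Pi_K)$ by its kernel, $(A(I-\Pi_K)x)(u)=\langle A_K(u),x\rangle$. By Fubini's theorem,
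$$\|A(I-\Pi_K)\|_{HS}^2\ge\int_0^1\frac1{2h}\int_{I_t}\|A_K(u)\|^2\,du\,dt .$$
We may thus bound $S_2$ by taking the supremum separately for each $t$. Each of these suprema is a convex function of $(I-P_J)e'(t)$.

For almost every $t$, the coordinates of $e'(t)$ are independent, centered and bounded by $2R$. Such a variable is dominated in convex order by $2R$ times a random sign, and hence by $R\sqrt{2\pi}\,\xi_i$. After this replacement, Jensen's inequality removes $I-P_J$, because $(I-P_J)\xi=\mathbb E\{\xi\mid(I-P_J)\xi\}$. With $R'=2R\sqrt{2\pi}$ and $\Lambda=N\kappa K^{-\theta}/(2hR')$, we obtain
$$\mathbb ES_2\le\frac{R'}N\int_0^1\mathbb E\sup\Big\{\xi^\top W(t)-\Lambda\int_{I_t}\|A_K(u)\|^2du\Big\}\,dt.\tag{S.5}$$

Fix $t$. Let $\mathcal V$ be the set of $y\in[-M,M]^N$ such that $(I-P_K)y=(\langle k,(I-\Pi_K)\hat X_i\rangle)_i$ for some $k\in H$. Let $p(y)=\Lambda\|k\|^2$ for the $k$ of least norm.

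By Lemma S2, $W_i(t)=w[v_i]$, where $v_i$ is $g_i$ centered on $I_t$. By (S.2), $v(u)\in\mathcal V$, and one admissible $k$ is $A_K(u)$ minus its average over $I_t$. Therefore $\int_{I_t}p(v(u))\,du\le\Lambda\int_{I_t}\|A_K(u)\|^2du$.

Splitting $y=P_Ky+(I-P_K)y$, using $\|P_Ky\|\le M\sqrt N$, and completing the square in $k$ gives
$$\mathbb E\sup_{y\in\mathcal V}\{2L\xi^\top y-p(y)\}\le2LM\sqrt{N(K+1)}+L^2Nt_K/\Lambda .$$
Now apply Lemma S3 in (S.5). Since $h$ and $M$ are constant multiples of $\delta$,
$$\mathbb ES_2\le C\delta^2\Big(L\sqrt{K/N}+\frac{L^2K^\theta t_K}{N\kappa}\Big)=C\kappa\delta^2(1+K^{\theta-1}t_K).\tag{S.6}$$

*Step 4: conclusion.* Take expectations over the predictors. We have $K^{1-\gamma}\le\delta^2$ and $\kappa K^{-\theta}\le C$, so Lemma S1 gives $\mathbb E\,\mathrm{pen}(G)\le C(J^{1-\gamma}+\kappa\delta^2+N^{-1})$. Combining this with (S.1), (S.3), (S.4) and (S.6),
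$$\mathbb E\,\mathcal R(\hat f_\delta)\le C(J/N+J^{1-\gamma}+\kappa\delta^2)\le C\{r_n+s_n(\delta)\log n\}.$$

Finally, let $\delta\in[0,1]$ be arbitrary. The dyadic grid contains a value $\delta'$ with $\delta\le\delta'\le2\max(\delta,1/n)$, and $\mathscr F(\delta)\subset\mathscr F(\delta')$.

Given the first half of the sample, the excess loss $\|Y-\tilde f(X)\|^2-\|Y-f(X)\|^2$ of a candidate $\tilde f$ is bounded by $1$ in absolute value. It has mean $\mathcal R(\tilde f)$ and second moment at most $4\mathcal R(\tilde f)$. Bernstein's inequality and a union bound over the candidates give
$$\mathbb E\mathcal R(\hat f)\le C\,\mathbb E\mathcal R(\hat f_{\delta'})+Cn^{-1}\log n.$$
Both $n^{-1}\log n$ and $s_n(2/n)\log n$ are at most $Cr_n$. ∎

## S.3 Proofs for Section 4

*Proof of Lemma 1.* The $x_j$ are centered and uncorrelated, with $|x_j|\le2$ and $\mathbb Ex_j^2\ge1/2$. The eigenvalues are
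$$\lambda_1=\frac{1-\varepsilon^2}{2500},\qquad\lambda_j=\frac{j^{-\theta}(\frac12+j^{-4}\mathbf 1_{\{j\le d\}})}{2500}\quad(j\ge2).$$
The inequalities in (C1) follow, using $j^{-\theta}-(j+1)^{-\theta}\ge j^{-\theta-1}/2$.

It remains to prove monotonicity. Let $\Theta(y)=\sum_jj^{-\theta/2}\sin(jy)$. Write $j^{1-\theta/2}=\mathbb ES^{j-1}$, where $-\log S$ has the standard gamma distribution with shape $\theta/2-1$, and $S=1$ if $\theta=2$. For $0<r<1$,
$$\frac d{dy}\sum_jr^{j-1}j^{-\theta/2}\sin(jy)=\mathbb E\,\frac{\cos y-rS}{1-2rS\cos y+r^2S^2}\ge-1 .$$
Letting $r\to1$ shows that $\Theta(y)+y$ is non-decreasing. Consequently,
$$\sum_jj^{-\theta/2}\cos(\pi jU)\sin(\pi jt)=\tfrac12\{\Theta(\pi(t+U))+\Theta(\pi(t-U))\}$$
has difference quotients in $t$ of at least $-\pi$.

Replacing $\cos(\pi jU)$ by $x_j$ changes these quotients by at most $\frac52\pi+\pi\sum_{j\ge2}j^{-2}\le\frac72\pi$. So $\mathrm{id}+X$ has difference quotients at least $1-\frac92\pi\sqrt2/50>\frac12$. It fixes $0$ and $1$, and hence defines an atomless distribution on $[0,1]$. ∎

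*Proof of Lemma 2.* The function $T_\ell g^0$ maps each cell $[i/\ell,(i+1)/\ell)$ into its closure. It therefore decreases by at most $1/\ell\le\delta$, and
$$(T_\ell g^0)^\uparrow=T_\ell\big((g^0)^\uparrow\big)=\mathbb E(Y\mid X).$$
Also $T_\ell g^0=a+GX$, where $a=T_\ell a^0$ is strictly increasing and $\|G\phi_j\|=50j^{\theta/2}\|\beta_j\|/\ell\le50j^{-\rho}$. Finally, $T_\ell Y^0$ is continuous and has the same slopes as $Y^0$, which gives (C3). ∎

*Proof of Proposition 1.* By (6), $Y=f(X)=\mathrm{id}+\zeta_1x_2\tilde s$ for a deterministic $\tilde s$ with $\|\tilde s\|=\|s\|/\ell\asymp\delta_n$. In particular, $\mathbb E\|f(X)-\mathrm{id}\|^2\ge c\delta_n^2$.

We have $\mathbb E(\zeta_1x_2)=0$ and $\|\mathbb E(\zeta_1x_2X)\|\le\varepsilon=1/n$. So $\bar Y-\mathrm{id}$ and the empirical cross-covariance operator both have norm $O_p(\delta_nn^{-1/2})$.

Since $J_n^\theta=o(n^{1/2})$, the $J_n$-th empirical eigenvalue exceeds $cJ_n^{-\theta}$ with probability tending to one. The estimated operator $\tilde G$ thus has norm $O_p(\delta_nJ_n^\theta n^{-1/2})=o_p(\delta_n)$, whatever the response truncation.

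The prediction is $\{\bar Y+\eta\tilde G(X-\bar X)\}^\uparrow$, where $\eta\in[0,1]$ is the boundary projection factor, or $\eta=1$ without projection. Rearrangement is a contraction, so the prediction is within $o_p(\delta_n)$ of $\mathrm{id}$, uniformly in $X$. The triangle inequality completes the proof. ∎

## S.4 Proof of Theorem 2

We need a packing set and a noise model. The first combines the Salem–Zygmund and Gilbert–Varshamov arguments. The second reweights sinusoidal distortions of the kind used in Section 5 of CLM.

**Lemma S4.** *For $K\ge6$ there is a set $\Omega_K$ of sign vectors $(\omega_j)_{K<j\le2K}$, with $|\Omega_K|\ge e^{K/8}/2$ and pairwise Hamming distances at least $K/4$, each of which satisfies*
$$\sup_{u\in[0,1]}\Big|\sum_j\omega_j\cos(\pi ju)\Big|\le4\sqrt{K\log K}.$$

*Proof.* For uniformly random signs, Hoeffding's inequality bounds the sum by $3\sqrt{K\log K}$ on a grid of mesh $K^{-2}$, with probability at least $1/2$. The sum is $2\pi K^2$-Lipschitz, so the displayed bound holds on at least half of the cube. A Hamming ball of radius $K/4$ has probability at most $e^{-K/8}$. Take a maximal separated subset of this half. ∎

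For a small absolute constant $c_1>0$, let $\mathcal P$ be the set of $C^2$ densities $p$ on $[0,1]$ that are constant near each endpoint and satisfy $\|p-1\|_{C^2}\le c_1$. Write $Q_p$ for the quantile function of $p$.

**Lemma S5.** *For each $p\in\mathcal P$ there is a law $\mathbb Q_p$ on the elements of $\mathcal Q_2$ fixing $0$ and $1$, with mean $Q_p$, such that $\mathrm{KL}(\mathbb Q_p,\mathbb Q_{\tilde p})\le C\|p-\tilde p\|_{C^1}^2$.*

*Proof.* Expand $Q_p-\mathrm{id}=\sum_k\alpha_k\sin(\pi k\,\cdot)$. Both $Q_p-\mathrm{id}$ and $Q_p''$ vanish at the endpoints. Three integrations by parts give
$$|\alpha_k|\le\frac{2\|Q_p'''\|_\infty}{(\pi k)^3}\le\frac3{2\pi^3k^3},$$
provided $c_1$ is small. For each $k\ge1$, let $\mathbb Q_p$ give the functions $\mathrm{id}\pm\sin(\pi k\,\cdot)/(2\pi k)$ the probabilities
$$\frac3{\pi^2k^2}\pm\pi k\alpha_k\ \ge\ \frac3{2\pi^2k^2}.$$
These probabilities sum to one, and the mean is $Q_p$. Bounding the divergence by the chi-square divergence,
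$$\mathrm{KL}(\mathbb Q_p,\mathbb Q_{\tilde p})\le C\sum_kk^4(\alpha_k-\tilde\alpha_k)^2\le C\|Q_p''-Q_{\tilde p}''\|^2.$$
The claim follows from $Q_p''=-(p'/p^3)\circ Q_p$, the bound $\|Q_p-Q_{\tilde p}\|_\infty\le2\|p-\tilde p\|_\infty$, and the $C^2$ bound on the densities. ∎

It suffices to prove the theorem for each of its two terms separately.

**The term $r_n$.** Use (5) with $d=1$ and $\varepsilon=1/2$, and let $J=\lceil n^{1/\gamma}\rceil$. For $\omega\in\Omega_J$ and a small $c_2>0$, put
$$m_\omega=c_2J^{-\gamma/2}\sum_{J<j\le2J}\omega_jx_j,$$
so that $|m_\omega|\le1/2$. Given $X$, let $Y=\mathrm{id}\pm\sin(\pi\,\cdot)/(2\pi)$ with probabilities $(1\pm m_\omega)/2$.

The regression function is affine in $X$ and increasing, and $\|G\phi_j\|\le50c_22^{\gamma/2}j^{-\rho}$. So these laws lie in $\mathscr F(0)$. Their regression functions are separated by $cJ^{1-\gamma}$ in mean square. The divergences between samples are at most $Cc_2^2nJ^{1-\gamma}\le J/64$. Fano's inequality gives $\mathcal R(\tilde f)\ge cr_n$ with probability at least $1/2$ under one of these laws.

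**The term $s_n(\delta)$.** We may assume $\delta\ge1/n$, since otherwise $s_n(\delta)\le r_n$. We hide many separate linear regressions behind different parities of the signs $\zeta_j$. Orthogonal sinusoidal ridge functions play a similar role in lower bounds for neural networks (Klusowski and Barron, 2017).

*Step 1: the conditional means.* Put $K=\lceil\delta^{-2/(\gamma-1)}(\log_2n)^2\rceil$. For a large constant $C_1$, let $d\ge2$ be the least integer with
$$m:=2^{d-1}\ge C_1\sqrt{n/K}.$$
Since $\gamma>8$, for large $n$ we have $K\le n$, $\ d\le\log_2n$, $\ d^2\le K$ and $m\le C\sqrt{n/K}$. Set $\eta=1/(4d^3)$, and use the design (5) with $\varepsilon=\eta/(2m)$.

Call the $m$ subsets $b\subseteq\{2,\dots,d\}$ *types*, and give them distinct offsets $o_b\in\{1/m,2/m,\dots,1\}$. The parameter is $\omega=(\omega_b)_b\in\Omega_K^m$. Define
$$\tau_b=\frac{\sum_{K<j\le2K}\omega_{bj}x_j}{4\sqrt{K\log K}},\qquad z_b=\frac12+\eta\Big(o_b+\sum_{j\in b}j^2x_j+\tau_b\Big).$$
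Then $\tau_b$ depends on the design only through $U$. Moreover, $|\tau_b|\le1$ and $|z_b-\frac12|+\eta\le\eta(d^3+3)<\frac12$.

Fix a smooth even density $\psi$ supported on $[-1,1]$. With $\mu=c_3\eta^3$ and $c_3$ small, the density
$$p_\omega(z\mid X)=1-\mu+\frac\mu{m\eta}\sum_b\psi\Big(\frac{z-z_b}\eta\Big),\qquad z\in[0,1],$$
belongs to $\mathcal P$. Let $Q_\omega(X)$ be its quantile function. Given $X$, draw $Y^0$ from the corresponding law in Lemma S5.

*Step 2: realization in the model.* Independently of $X$, draw a center $z_\bullet$ and a variable $V$ as follows.

- With probability $1-\mu$, take $z_\bullet=1/2$ and $V$ uniform on $[-1/2,1/2]$.
- With probability $\mu/m$ for each type $b$, take $z_\bullet=z_b$ and let $V/\eta$ have density $\psi$.

In each case $V$ is symmetric, and $\varepsilon+x_1=\zeta_1$ is a sign. Given $X$, the variable
$$z_\bullet+(\varepsilon+x_1)V\tag{S.7}$$
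therefore has density $p_\omega(\cdot\mid X)$.

Expression (S.7) is affine in the $x_j$. Its intercept is $\frac12+\varepsilon V$ in the first case and $\frac12+\eta o_b+\varepsilon V$ for type $b$. These $m+1$ ranges are disjoint, because their centers are at least $\eta/m=2\varepsilon$ apart and $|V|\le1/2$. Hence the intercept has an atomless law, and it determines both the case drawn and $V$.

Parametrize the draw by the quantile level $u$ of the intercept. Then (S.7) becomes $g^0(u)=a^0(u)+\sum_j\beta_j(u)x_j$, where $a^0$ is strictly increasing and $(g^0)^\uparrow=Q_\omega(X)$. The coefficients satisfy $\|\beta_j\|\le1$ for $j\le d$ and $\|\beta_j\|\le K^{-1/2}$ for $K<j\le2K$, and all others vanish.

Since $d^2\le K$, Lemma 2 applies with $\ell=\lceil2^{\gamma/2}K^{(\gamma-1)/2}\rceil$. We obtain laws in $\mathscr F(\delta)$ with a common design and regression functions $f_\omega=T_\ell Q_\omega$.

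*Step 3: separation.* Put $\psi_0=\int\psi(v)\cos(\pi v/2)\,dv>0$. For $2\le j\le d$ we have $j^2x_j=\zeta_j+j^2\cos(\pi jU)$ and $e^{\mathrm i\pi\zeta_j/2}=\mathrm i\zeta_j$. Consequently, for two parameters $\omega$ and $\tilde\omega$,
$$\int_0^1e^{\mathrm i\pi z/(2\eta)}(p_\omega-p_{\tilde\omega})(z\mid X)\,dz=\frac{\mu\psi_0}m\sum_b\varphi_b(U)\big(e^{\mathrm i\pi\tau_b/2}-e^{\mathrm i\pi\tilde\tau_b/2}\big)\prod_{j\in b}\zeta_j,$$
where $|\varphi_b(U)|=1$. The exponential on the left is $\pi/(2\eta)$-Lipschitz in $z$, so the left side has modulus at most $\pi\|Q_\omega-Q_{\tilde\omega}\|/(2\eta)$.

On the right, the products $\prod_{j\in b}\zeta_j$ are orthonormal and independent of $U$. Also $|e^{\mathrm i\pi\tau_b/2}-e^{\mathrm i\pi\tilde\tau_b/2}|\ge|\tau_b-\tilde\tau_b|$. By Lemma S4, $\mathbb E(\tau_b-\tilde\tau_b)^2\ge1/(32\log K)$ whenever $\omega_b\ne\tilde\omega_b$. It follows that
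$$\mathbb E\|f_\omega(X)-f_{\tilde\omega}(X)\|^2\ge\frac{c\,\eta^2\mu^2}{\ell^2m^2\log K}\,\#\{b:\omega_b\ne\tilde\omega_b\}.\tag{S.8}$$

*Step 4: information.* If $\omega$ and $\tilde\omega$ differ for only one type, then
$$\|p_\omega-p_{\tilde\omega}\|_{C^1}\le\frac{C\mu}{m\eta^2}\le\frac Cm .$$
By Lemma S5, the divergence between the two samples is at most $Cn/m^2\le CK/C_1^2$. This is at most $K/64$ when $C_1$ is large.

Give $\omega$ the uniform prior on $\Omega_K^m$, and let $f_{\hat\omega}$ be the member of the family nearest to $\tilde f$ in mean square. Apply Fano's inequality to $\omega_b$, conditionally on the other types. For large $n$ it gives $\mathbb P(\hat\omega_b\ne\omega_b)\ge1/2$ for every $b$.

The number of errors is thus at most $m$ and has mean at least $m/2$. It is therefore at least $m/4$ with probability at least $1/3$. On that event, (S.8) and the triangle inequality give
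$$\mathcal R(\tilde f)\ge\frac{c\,\eta^8}{\ell^2m\log K}\ge c(\log n)^{-25}K^{3/2-\gamma}n^{-1/2}\ge c(\log n)^{-2\gamma-22}s_n(\delta).$$
Some $\omega$ attains at least the average probability, which completes the proof. ∎
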